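# The parallel complexity of deterministic convex optimization via concentration of measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster can a nonsmooth convex function on $\mathbb R^d$ be minimized when $Q$ oracle queries are allowed per round? For deterministic algorithms with polynomial $Q$ and inverse-polynomial accuracy, the known bounds on the number of rounds were roughly $\sqrt d$ and $d$. We show that there is no speed-up: if $Q\le e^{\sqrt d}$, every deterministic algorithm needs as many rounds as the best sequential one, up to a constant factor. This threshold is sharp. For accuracy $\varepsilon\le 1/d$ and $Q\le e^{cd}$, the optimal number of rounds is of order $\min\{d,(d/\log Q)^2\}\log(1/\varepsilon)$. Hence the known randomized parallel methods cannot be derandomized.

## 1 Introduction

Three subjects meet in this paper: parallel convex optimization, derandomization, and weak nets for convex sets.

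**Parallel convex optimization.** Consider minimizing a $1$-Lipschitz convex function over the unit ball of $\mathbb R^d$, given an oracle for values and subgradients. The subgradient method reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ queries, and the center of gravity method with $O(d\log(1/\varepsilon))$ (Nemirovski and Yudin, 1983). Both wait for each answer before choosing the next query. Nemirovski (1994) asked how far the number of *rounds* can be reduced if each round may contain $Q$ queries. On the cube, he proved that $\widetilde\Omega(d^{1/3}\log(1/\varepsilon))$ rounds are necessary for polynomial $Q$. On the ball, Bubeck et al. (2019) proved a lower bound of $\widetilde\Omega(\min\{\varepsilon^{-2},\sqrt d\})$.

**Derandomization.** Parallel queries do help randomized algorithms. On the ball, $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ rounds suffice (Bubeck et al., 2019), and the same holds for $\ell_\infty$-Lipschitz functions on the cube (Chakrabarty et al., 2023). These methods estimate a Gaussian convolution of the objective by sampling. One may hope to replace the samples with a cubature rule or another deterministic design. The existing lower bounds cannot decide whether this is possible, because they apply to randomized algorithms as well.

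**Weak nets.** A weak $\delta$-net for a probability measure is a set of points that meets every convex set of measure at least $\delta$ (Alon et al., 1992). Querying such a net lets a cutting plane method multiply the volume of its search region by at most $\delta$ in one round. The size of weak nets in high dimension therefore bears directly on Nemirovski's question.

**Our contributions: a sharp threshold at $e^{\sqrt d}$ queries per round.** We answer the question for deterministic algorithms in terms of the effective dimension
$$
n:=\frac{d^2}{\max\{d,\log^2Q\}}. \tag{1}
$$
Theorem 2 shows that $\Omega\big(n\log(1+\frac1{n\varepsilon^2})\big)$ rounds are necessary. When $Q\le e^{\sqrt d}$, this matches the sequential complexity with no logarithmic loss. On the cube, Theorem 3 raises the exponent $1/3$ in Nemirovski's bound to $1$.

Both proofs use an adversary who requires the answer at each query to be at least a high quantile of a random affine function. Such a requirement rules out very few future answers. By concentration of measure, all the requirements of a round can be met with nearly equal slopes, so the round has the effect of a single cut.

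In the other direction, Theorem 4 gives weak $e^{-s}$-nets of size $e^{O(\sqrt{ds})}$ for every log-concave measure. They yield an algorithm with $O(n\log(1/\varepsilon))$ rounds, which is optimal for $\varepsilon\le1/n$. Section 5 combines the bounds and deduces polynomial separations between deterministic and randomized algorithms.

**Related work.** The closest results are the lower bounds of Nemirovski (1994) and Bubeck et al. (2019); see also Balkanski and Singer (2018) and Diakonikolas and Guzmán (2019). Like them, we use a maximum of affine functions in which early pieces hide later ones. Bubeck et al. strengthen the hiding with a wall function fixed in advance. Our pieces serve the same purpose but are adapted to the queries. For submodular minimization, Chakrabarty et al. (2022) obtain a nearly linear bound on rounds, using functions of exponentially large range. Parallel methods based on random smoothing go back to Duchi et al. (2012).

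Randomness is known to be necessary for volume estimation (Bárány and Füredi, 1987) and for dimension-free nonsmooth nonconvex optimization (Jordan et al., 2023). Matoušek (2002) showed that weak $\frac1{50}$-nets for certain point sets need $e^{\Omega(\sqrt d)}$ points. Our use of Gaussian measure to satisfy many slab constraints follows a standard method in discrepancy theory (Gluskin, 1989).

## 2 Background

In each round, a deterministic algorithm submits at most $Q$ points, chosen from the earlier answers. It receives the value and a subgradient at each point. Computation is free. We consider the least number of rounds that guarantees an $\varepsilon$-optimal output in three settings:

- $D(d,Q,\varepsilon)$: convex $1$-Lipschitz functions on $\mathbb R^d$, minimized over the Euclidean unit ball $\mathbb B$.
- $D_\infty(d,Q,\varepsilon)$: convex functions on $\mathbb R^d$ that are $1$-Lipschitz for $\|\cdot\|_\infty$, minimized over $[-1,1]^d$.
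- $D_{\mathcal X}(Q,\varepsilon)$: continuous convex functions on a convex body $\mathcal X\subset\mathbb R^d$ with $\max f-\min f\le1$, queried in its interior.

Our lower bounds for $D$ and $D_\infty$ allow queries and output anywhere in $\mathbb R^d$. They hold for every *local* oracle, meaning one whose answer at $x$ is the same for any two functions that agree near $x$.

Throughout, $c,C$ and the constants in $\lesssim,\asymp$ are positive and universal. All complexity statements assume
$$
d\ge c_*^{-2},\qquad 1\le Q\le e^{c_*d},\qquad 0<\varepsilon\le c_*,
$$
for a sufficiently small universal $c_*>0$.

Write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ for the normal distribution function. Recall that $\Phi(-r)\le\frac12e^{-r^2/2}$ and $\gamma(|x|>\sqrt d+r)\le e^{-r^2/2}$ for $r\ge0$. We use four classical facts (see Ledoux and Talagrand, 1991, and for the third, Brascamp and Lieb, 1976).

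1. *Isoperimetry.* If $\gamma(A)\ge\Phi(r)$, then $\gamma(A+\rho\mathbb B)\ge\Phi(r+\rho)$.
2. *Šidák's inequality.* The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
3. *Sub-Gaussian marginals.* If $\mu$ is $\gamma$ conditioned on a convex set and $z$ is its barycenter, then
$$
\int e^{\langle b,y-z\rangle}\,d\mu(y)\le e^{|b|^2/2}\qquad\text{for all }b\in\mathbb R^d. \tag{2}
$$
4. *Sudakov–Fernique.* If the increments of one centered Gaussian process have variances at most those of another, then its expected maximum is at most that of the other.

## 3 Lower bounds for deterministic algorithms

We first describe the adversary in general, and then specialize it to the ball and the cube.

### 3.1 A resisting oracle based on quantiles

The adversary maintains a convex function $U:\mathbb R^d\to\mathbb R$ of the slope, initially zero. Before a round, it may replace $U$ by a larger convex function, and it chooses the law of a random slope $G$ and a number $p\in(0,1)$. Given a batch $X$ of at most $Q$ queries, it takes three steps.

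1. For $x\in X$, let $u(x)$ be the largest $u$ with $\mathbb P(\langle G,x\rangle-U(G)\ge u)\ge p$, and set
$$
A_x:=\{g:\langle g,x\rangle-U(g)\ge u(x)\}.
$$
2. For $x\in X$, choose some $g_x\in A_x$ and create the *piece* $\varphi_x(y):=\langle g_x,y\rangle-U(g_x)$.
3. Replace $U$ by $U^+(g):=\max\{U(g),\ \max_{x\in X}(\langle g,x\rangle-u(x))\}$.

The sets $A_x$ are closed. By the definition of $u(x)$ and a union bound,
$$
\mathbb P(G\in A_x)\ge p,\qquad \mathbb P\big(U^+(G)\ne U(G)\big)\le Qp. \tag{3}
$$

**Lemma 1.** *Suppose that, against any $T$ batches, the adversary can end with a function $U$ and a point $x^\star$ such that every piece satisfies*
$$
\varphi(x^\star)+U(0)\le-\omega. \tag{4}
$$
*Then for every $\varepsilon<\omega$ and every deterministic algorithm with fewer than $T$ rounds, there is a function $f$ on which the output $\hat x$ satisfies $f(\hat x)>f(x^\star)+\varepsilon$. This $f$ is a maximum of affine functions whose slopes are those of the pieces.*

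*Proof.* Fix $\eta>0$ with $T\eta<\omega-\varepsilon$. Let $f_t$ be the maximum of $\varphi-r\eta$ over all rounds $r\le t$ and all pieces $\varphi$ of round $r$. Answer round $t$ according to $f_t$. Pad the algorithm to $T-1$ nonempty rounds, treat $\{\hat x\}$ as batch $T$, and put $f=f_T$.

Let $x$ be queried in round $t$. Step 2 gives $f_t(x)\ge u(x)-t\eta$. After Step 3, and at all later times, $U(g)\ge\langle g,x\rangle-u(x)$ for every $g$. Hence a piece from a round $r>t$ satisfies $\varphi(x)-r\eta\le u(x)-r\eta<f_t(x)$. So $f=f_t$ near $x$, and every answer is correct for $f$.

Taking $g=0$ gives $u(\hat x)\ge-U(0)$ for the final $U$. Therefore $f(\hat x)\ge-U(0)-T\eta$, whereas $f(x^\star)\le-U(0)-\omega$. ∎

The adversary will play in stages and zoom in between them. Given $a\in\mathbb R^d$, $\alpha,\beta>0$ and $\ell\in\mathbb R$, introduce coordinates $y=a+\alpha y'$ and $g=\beta g'$, and set
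$$
\varphi'(y')=\frac{\varphi(a+\alpha y')+\ell}{\alpha\beta},\qquad U'(g')=\frac{U(\beta g')-\beta\langle g',a\rangle-\ell}{\alpha\beta}. \tag{5}
$$
The piece $\langle g,y\rangle-U(g)$ becomes $\langle g',y'\rangle-U'(g')$. Thus a round played in the new coordinates is also a valid round in the old ones. The left side of (4) is divided by $\alpha\beta$.

### 3.2 The Euclidean ball

**Theorem 2.** *With $n$ as in (1),*
$$
D(d,Q,\varepsilon)\gtrsim n\log\Big(1+\frac1{n\varepsilon^2}\Big).
$$

The proof is in Appendix A. To see where $n$ comes from, let both the slope and the prospective minimizer be standard Gaussian, and let $k=\max\{\sqrt d,\log Q\}$. With $p=e^{-2k}$, a typical slope $v$ lies within $O(\sqrt k)$ of every $A_x$. The differences $g_x-v$ then change the values at the minimizer by only $O(k)$. A cut of depth $Ck$ in direction $v$ absorbs this error, and it retains a fraction $e^{-O(k^2/d)}$ of the candidates. One can make about $d^2/k^2=n$ such cuts before the scale must shrink by a constant factor.

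### 3.3 The cube

On the cube, sparse slopes give a nearly linear bound already at constant accuracy.

**Theorem 3.** *We have*
$$
D_\infty(d,Q,\varepsilon)\gtrsim\frac{d}{\log(dQ)}\,\log\frac1\varepsilon.
$$

The proof is in Appendix B.

## 4 Upper bounds via weak nets

### 4.1 Weak nets for log-concave measures

**Theorem 4.** *Let $\mu$ be a probability measure with a log-concave density on $\mathbb R^d$, and let $1\le s\le d$. There is a set of at most $e^{C\sqrt{ds}}$ points that meets every convex set $K$ with $\mu(K)\ge e^{-s}$.*

Each point of the net is an average of $2m$ samples from $\mu$. With probability at least $e^{-2ms}$, all these samples lie in $K$. Their average then tends to lie in a polytope inside $K$ with about $e^{O(d/m)}$ vertices, and such polytopes have controlled VC dimension. Appendix C proves this and takes $m\approx\sqrt{d/s}$.

### 4.2 A parallel cutting plane method

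Our algorithm queries a weak net for the uniform measure on the current search region and applies all the resulting cuts.

**Theorem 5.** *For every convex body $\mathcal X\subset\mathbb R^d$, we have $D_{\mathcal X}(Q,\varepsilon)\lesssim n\log(1/\varepsilon)$. Moreover,*
$$
D(d,Q,\varepsilon)\lesssim\min\Big\{n\log\frac1\varepsilon,\ \ d\log\Big(1+\frac1{d\varepsilon^2}\Big)\Big\}.
$$

The proof is in Appendix D. The last term is a sequential bound, which we include for completeness and do not claim as new.

## 5 The value of parallelism and of randomness

**Corollary 6.**

1. *If $Q\le e^{\sqrt d}$, then $D(d,Q,\varepsilon)\asymp D(d,1,\varepsilon)\asymp d\log\big(1+\frac1{d\varepsilon^2}\big)$.*
2. *If $\varepsilon\ge n^{-1/2}$, then $D(d,Q,\varepsilon)\asymp\varepsilon^{-2}$.*
3. *If $\varepsilon\le1/n$, then $D(d,Q,\varepsilon)\asymp n\log(1/\varepsilon)$.*
4. *If $\varepsilon\le d^{-2}$, then $D_{\mathcal X}(Q,\varepsilon)\asymp n\log(1/\varepsilon)$ for every convex body $\mathcal X\subset\mathbb R^d$.*

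*Proof.* Parts 1–3 follow by comparing Theorems 2 and 5. For the lower bound in part 4, John's theorem lets us assume $\mathbb B\subseteq\mathcal X\subseteq d\mathbb B$. A $1$-Lipschitz function varies by at most $2d$ on $\mathcal X$. So an algorithm for $\mathcal X$ finds a point with value at most $\min_{\mathbb B}f+2d\varepsilon$. Apply Theorem 2 with accuracy $2d\varepsilon$, noting that $n(2d\varepsilon)^2\le4\sqrt\varepsilon$. ∎

For polynomial $Q$, we obtain the following separations in the number of rounds.

| Setting | Deterministic | Randomized |
|---|---|---|
| Ball, $\varepsilon=d^{-1/2}$ | $\Theta(d)$ | $\widetilde O(d^{2/3})$ (Bubeck et al., 2019) |
| Cube, small constant $\varepsilon$ | $\Omega(d/\log d)$ | $\widetilde O(d^{1/3})$ (Chakrabarty et al., 2023) |

A short random seed does not help either. An algorithm using $r$ random bits can be run on all its seeds at once, with one more round to select the best output. By part 1, it gains at most a constant factor over the best deterministic sequential method if $2^rQ\le e^{\sqrt d}$.

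## 6 Conclusion

Deterministic convex optimization gains at most a constant factor from $e^{\sqrt d}$ parallel queries. Beyond that point, at high accuracy, it gains a factor of order $(\log Q)^2/d$.

On the ball, our bounds leave one window open. When $Q>e^{\sqrt d}$ and $1/n<\varepsilon<n^{-1/2}$, they can differ by a factor $O(\log n)$. We also do not know whether the factor $\log(dQ)$ in Theorem 3 is needed at constant accuracy. Finally, our upper bound counts only oracle queries, and we make no claim about the cost of constructing the nets.

## Appendix A. Proof of Theorem 2

Fix $k$ with $\max\{\sqrt d,\log Q\}\le k\le2c_*d$, and set
$$
p=e^{-2k},\qquad \Delta=300k,\qquad \kappa=\frac{(3e^6\Delta)^2}{d},\qquad N=\lfloor d/\kappa\rfloor.
$$
For $c_*$ small enough, we have $k\le d/2$ and
$$
16\le\kappa\le k/2,\qquad 3e^{-k}\le e^{-\kappa},\qquad de^{-k}\le\tfrac1{25},\qquad cd^2/k^2\le N\le d.
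$$
In every round, $G\sim\gamma$ in the current coordinates.

For a vector $w$, let $q(w)=\exp(-1/(2|w|^2))$, with $q(0)=0$. For a finite set $S$ of vectors, let
$$
L_S=\{y:|\langle w,y\rangle|\le1\text{ for all }w\in S\}.
$$
Call the adversary *ready* if the following hold in the current coordinates.

- **(R1)** $\gamma(U\le0)\ge3/4$.
- **(R2)** There is a finite set $S\subset\frac12\mathbb B$ with $\sum_{w\in S}q(w)\le d$ such that every existing piece is at most $-\Delta$ on $2L_S$.

The adversary is ready at the start, with $S=\varnothing$.

**Lemma 7.** *A ready adversary can play $N$ rounds, using slopes of norm at most $6\sqrt d$, so that it is ready again after the change of coordinates (5) with $\alpha=\beta=1/4$, $\ell=\Delta/2$ and some $|a|\le4\sqrt d$.*

*Proof.* We construct nested convex sets $K_1\supseteq\dots\supseteq K_{N+1}$ of candidates for $a$, satisfying
$$
\gamma(K_t)\ge e^{-3d-(t-1)\kappa}\ge e^{-4d}. \tag{6}
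$$
Let $\mu_t$ be $\gamma$ conditioned on $K_t$, and let $z_t$ be its barycenter.

**Step 1: the initial candidates.** Put $K_1=L_S\cap4\sqrt d\,\mathbb B$. Each $w\in S$ has $q(w)\le e^{-2}$, so Šidák's inequality gives
$$
\gamma(L_S)\ge\prod_{w\in S}(1-q(w))\ge e^{-2d}.
$$
Hence $\gamma(K_1)\ge e^{-2d}-e^{-9d/2}\ge e^{-3d}$. By symmetry, $z_1=0$.

**Step 2: playing round $t$.** First replace $U(g)$ by $\max\{U(g),\langle g,z_t\rangle\}$. Then form the sets $A_x$ for the batch $X$.

Call $v$ *admissible* if $|v|\le2\sqrt d$ and $v$ is within distance $4\sqrt k$ of every $A_x$. Since $\gamma(A_x)\ge e^{-2k}\ge\Phi(-2\sqrt k)$, isoperimetry gives $\gamma(A_x+4\sqrt k\,\mathbb B)\ge1-e^{-2k}$. So $G$ fails to be admissible with probability at most $e^{-d/2}+Qe^{-2k}\le2e^{-k}$.

A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$, and hence Gaussian measure at most $(er^2)^{d/2}$. Taking $r=e^{-6}$ and using (6), we get
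$$\mu_t\big(|y-z_t|\ge e^{-6}\sqrt d\big)\ge1-e^{-3d/2}\ge\tfrac12.
$$
Let $H_v=\{y:\langle v,y-z_t\rangle\le-3\Delta\}$. By Fubini's theorem and $\kappa\ge16$,
$$
\mathbb E\,\mu_t(H_G)\ge\tfrac12\Phi(-\sqrt\kappa)\ge2e^{-\kappa}.
$$
There is therefore an admissible $v_t$ with $\mu_t(H_{v_t})\ge2e^{-\kappa}-2e^{-k}$.

For each $x\in X$, choose $g_x=v_t+b_x\in A_x$ with $|b_x|\le4\sqrt k$. Then $|g_x|\le6\sqrt d$. Define
$$
K_{t+1}=K_t\cap H_{v_t}\cap\{y:\langle b_x,y-z_t\rangle\le\Delta\text{ for all }x\in X\}.
$$
By (2), the last family of constraints removes $\mu_t$-measure at most $Qe^{-\Delta^2/(32k)}\le e^{-k}$. Thus
$$
\mu_t(K_{t+1})\ge2e^{-\kappa}-3e^{-k}\ge e^{-\kappa}, \tag{7}
$$
which maintains (6). Since $U(g_x)\ge\langle g_x,z_t\rangle$, the new pieces satisfy
$$
\varphi_x(y)\le\langle v_t+b_x,y-z_t\rangle\le-2\Delta\qquad\text{for }y\in K_{t+1}. \tag{8}
$$
After $N$ rounds, choose any $a\in K_{N+1}$.

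**Step 3: restoring (R1).** Let $r<t\le N$ and $b=z_t-z_r$. By (7), the density of $\mu_t$ with respect to $\mu_r$ is at most $e^{\kappa(t-r)}$. Jensen's inequality and (2) give
$$
e^{|b|^2}\le\int e^{\langle b,y-z_r\rangle}d\mu_t(y)\le e^{\kappa(t-r)+|b|^2/2}.
$$
So $|z_t-z_r|^2\le2\kappa(t-r)$. Put $h(g)=\max_{t\le N}\langle g,z_t\rangle$, which is nonnegative because $z_1=0$. Comparing with a standard Brownian motion $W$ by Sudakov–Fernique,
$$
\mathbb E\,h(G)\le\sqrt{2\kappa}\ \mathbb E\max_{0\le t\le N}W_t=\sqrt{4\kappa N/\pi}\le2\sqrt d.
$$
Also $\mathbb E|\langle G,a\rangle|\le4\sqrt d$. By Markov's inequality,
$$
\mathbb P\big(h(G)+|\langle G,a\rangle|>\Delta/2\big)\le12\sqrt d/\Delta\le\tfrac1{25}.
$$

Let $U_0$ and $U$ be the functions at the start and the end of the stage. By (3), $U=\max\{U_0,h\}$ outside a set of Gaussian measure at most $NQp\le\frac1{25}$. Consequently the closed convex set
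$$
E=\{g:U(g)-\langle g,a\rangle\le\Delta/2\}
$$
has measure at least $\frac34-\frac2{25}>\frac23$.

Put $r_0=\Phi^{-1}(2/3)>0.4$. Then $r_0\mathbb B\subseteq E$, since otherwise $E$ would lie in a halfspace of measure at most $2/3$. By convexity, $4E=E+3E\supseteq E+3r_0\mathbb B$. Isoperimetry gives $\gamma(4E)\ge\Phi(4r_0)>3/4$. By (5), $4E=\{U'\le0\}$, so (R1) holds again.

**Step 4: restoring (R2).** Let $S'$ consist of the vectors $w/2$ for $w\in S$, together with all the vectors $v_t/\Delta$ and $b_x/\Delta$ of this stage. All of them have norm at most $1/2$. Moreover,
$$
q(w/2)=q(w)^4\le e^{-6}q(w),\qquad q(v_t/\Delta)\le e^{-2},\qquad q(b_x/\Delta)\le e^{-2k}.
$$
Hence $\sum_{w\in S'}q(w)\le(e^{-6}+e^{-2}+e^{-k})\,d\le d$.

Let $y'\in2L_{S'}$. Both $a$ and $y'/4$ lie in $L_S$, so every piece from an earlier stage is at most $-\Delta$ at $a+y'/4$. For a piece of this stage, (8) gives
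$$
\varphi_x(a+y'/4)\le-2\Delta+\tfrac14\big(|\langle v_t,y'\rangle|+|\langle b_x,y'\rangle|\big)\le-\Delta.
$$
In both cases $\varphi'(y')\le16(-\Delta+\Delta/2)\le-\Delta$. This proves (R2). ∎

*Proof of Theorem 2.* Apply Lemma 7 a total of $J$ times, with centers $a_0,\dots,a_{J-1}$. A convex set of Gaussian measure above $1/2$ contains the origin, so $U(0)\le0$ in the final coordinates by (R1). By (R2), every piece is at most $-\Delta$ at the final origin.

In the original coordinates, (4) therefore holds with
$$
\omega=16^{-J}\Delta,\qquad x^\star=\sum_{j<J}4^{-j}a_j\in6\sqrt d\,\mathbb B,
$$
and all slopes have norm at most $6\sqrt d$. We apply Lemma 1, presenting the algorithm with the $1$-Lipschitz function $x\mapsto f(6\sqrt d\,x)/(36d)$. Since $300/36>8$,
$$
D(d,Q,\varepsilon)\ge JN\qquad\text{whenever }\varepsilon\le8\cdot16^{-J}k/d.
$$

Choose $k=\max\{\sqrt d,\log Q,2d\varepsilon\}$ and $J=\lfloor\log_{16}(8k/(d\varepsilon))\rfloor\ge1$. Then
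$$
D(d,Q,\varepsilon)\gtrsim\frac{d^2}{k^2}\log\Big(1+\frac{k^2}{d^2\varepsilon^2}\Big).
$$
If $k>2d\varepsilon$, then $d^2/k^2=n$ and this is the claim. If $k=2d\varepsilon$, the right side is of order $\varepsilon^{-2}$, and $\varepsilon^{-2}\ge n\log(1+\frac1{n\varepsilon^2})$. ∎

## Appendix B. Proof of Theorem 3

First suppose that $\varepsilon<d^{-2}$. If $f$ is $1$-Lipschitz for the Euclidean norm, then $f/\sqrt d$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Also $\mathbb B\subseteq[-1,1]^d$. Theorem 2 with accuracy $\varepsilon\sqrt d$ gives $D_\infty\gtrsim n\log(1/\varepsilon)$, and $n\ge d/\log(dQ)$.

Now let $\varepsilon\ge d^{-2}$, and set
$$
p=\frac1{4dQ},\qquad k=\lceil256\log(16dQ^2)\rceil,\qquad N=\Big\lfloor\frac d{16k}\Big\rfloor\gtrsim\frac{d}{\log(dQ)}.
$$
Let $J$ be the largest integer with $64^{-J}>\varepsilon$. The adversary plays $J$ stages of $N$ rounds. Since $J\le k$, there are at most $d$ rounds in total.

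Take $G=\frac1k\sum_{i=1}^k\xi_i$, where the $\xi_i$ are independent and uniform on the signed coordinate vectors. We use the following inequality of Talagrand (1995, Proposition 2.1.1). Under a product measure with $k$ factors, the Hamming distance to a set of measure at least $p$ is $r$ or more with probability at most $p^{-1}e^{-r^2/k}$.

We maintain two properties in the current coordinates.

- **(C1)** After $t$ rounds in total, $U\ge0$, $U(0)=0$ and $\mathbb P(U(G)>0)\le tQp$.
- **(C2)** Between stages, every existing piece is at most $-1$ on $[-1,1]^d$.

**One round.** By symmetry of $G$ and (C1), every query $x$ satisfies
$$
\mathbb P\big(\langle G,x\rangle\ge0,\ U(G)=0\big)\ge\tfrac12-\tfrac14\ge p.
$$
Thus $u(x)\ge0$ and $U^+(0)=0$. With (3), this maintains (C1).

In each round the adversary selects a sequence $(\xi_1,\dots,\xi_k)$. Call a term *stale* if its coordinate occurs earlier in that sequence, or in a sequence selected earlier in the stage. In a random sequence, each term is stale with probability at most $Nk/d\le1/16$. So with probability at least $1/2$, at most $k/8$ terms are stale.

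By Talagrand's inequality, with probability at least $1-Qp^{-1}e^{-k/256}\ge3/4$, the following holds for every $x$ in the batch: changing at most $k/16$ terms produces a sequence whose average $g_x$ lies in $A_x$.

Select a sequence with both properties, and use these slopes $g_x$. If $v$ is the average of the selected sequence, then $\|g_x\|_1\le1$ and $\|g_x-v\|_1\le1/8$.

**The end of a stage.** The terms that are not stale have distinct coordinates. Hence some $a\in[-\frac12,\frac12]^d$ satisfies $\langle\xi,a\rangle=-\frac12$ for all of them. Every average $v$ of the stage has $\langle v,a\rangle\le-3/8$, and so $\langle g_x,a\rangle\le-5/16$. Since $U\ge0$, the pieces of the stage are at most $-1/4$ on the cube $a+[-\frac1{16},\frac1{16}]^d\subseteq[-1,1]^d$. By (C2), so are the older pieces.

Apply (5) with $\alpha=1/16$, $\beta=1/4$ and $\ell=1/8$. All pieces are at most $-8$ on the new unit cube, which restores (C2). The new function is
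$$
U'(g)=64\Big(U(g/4)-\tfrac14\langle g,a\rangle-\tfrac18\Big).
$$
If $\|g\|_1\le1$ and $U(g)=0$, then $U(g/4)=0$ by convexity, and hence $U'(g)\le0$. Replacing $U'$ by $\max\{U',0\}$ restores (C1).

After $J$ stages, (4) holds in the original coordinates with $\omega=64^{-J}$ and some $x^\star\in[-1,1]^d$. All slopes have $\ell_1$ norm at most $1$. Lemma 1 gives $D_\infty\ge JN$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 4

We use the following results.

- Log-concavity is preserved by conditioning on a convex set, by linear images and by independent sums. A log-concave real random variable has a log-concave survival function (Prékopa, 1973).
- A random vector $Y\in\mathbb R^d$ with log-concave density $\lambda$ satisfies $\mathbb E[-\log\lambda(Y)]\le d-\log\|\lambda\|_\infty$ (Bobkov and Madiman, 2011).
- Given a family of VC dimension $V$ and $\delta\le1/2$, a random sample of $O(V\delta^{-1}\log(1/\delta))$ points meets every member of measure at least $\delta$, with positive probability (Haussler and Welzl, 1987).
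- Polytopes in $\mathbb R^d$ with at most $r\ge2$ vertices have VC dimension $O(d^2r\log r)$ (Kupavskii, 2020).

The *depth* of a point $x$ under a measure $\nu$ is the infimum of $\nu(H)$ over closed halfspaces $H$ containing $x$. The next proof uses the density of a midpoint, as in Huang et al. (2022), and the entropy comparison of Cover and Zhang (1994).

**Lemma 8.** *Let $\nu$ have a log-concave density on $\mathbb R^d$. With probability at least $1/2$, the average of $2m$ independent samples from $\nu$ has depth at least $\delta:=e^{-8d/m}/16$ under $\nu$.*

*Proof.* Write the average as $M=(Y+Y')/2$, where $Y$ and $Y'$ are independent averages of $m$ samples. Let $\lambda$ be their common log-concave density. The density of $M$ is
$$
\lambda_2(x)=2^d\int\lambda(x+y)\lambda(x-y)\,dy\le2^d\|\lambda\|_\infty.
$$
Put $R(x)=\log(2^d\|\lambda\|_\infty/\lambda_2(x))\ge0$. Nonnegativity of relative entropy and convexity of $-\log\lambda$ give
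$$
\mathbb E[-\log\lambda_2(M)]\le\mathbb E[-\log\lambda(M)]\le\mathbb E[-\log\lambda(Y)]\le d-\log\|\lambda\|_\infty.
$$
So $\mathbb E R(M)\le2d$, and $R(M)\le4d$ with probability at least $1/2$.

Fix $x$ with $R(x)\le4d$, a unit vector $\theta$, and $H=\{y:\langle\theta,y\rangle\ge\langle\theta,x\rangle\}$. The function $y\mapsto\lambda(x+y)\lambda(x-y)$ is even, so
$$
\mathbb P(Y\in H)\ge\frac1{\|\lambda\|_\infty}\int_{\langle\theta,y\rangle\ge0}\lambda(x+y)\lambda(x-y)\,dy=\tfrac12e^{-R(x)}\ge\tfrac12e^{-4d}. \tag{9}
$$
In particular, $\nu(H)>0$.

Let $\zeta_1,\dots,\zeta_m$ be the projections on $\theta$ of the samples forming $Y$. The function $\psi(t)=-\log\mathbb P(\zeta_1\ge t)$ is convex and nondecreasing, and each $\psi(\zeta_i)$ is a standard exponential variable. If $Y\in H$, Jensen's inequality gives $\sum_i\psi(\zeta_i)\ge m\log(1/\nu(H))$. Since $\mathbb Ee^{\psi(\zeta_i)/2}=2$, Markov's inequality yields
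$$
\mathbb P(Y\in H)\le\big(2\sqrt{\nu(H)}\big)^m.
$$
Comparing with (9), we get $\nu(H)\ge\frac14(e^{-4d}/2)^{2/m}\ge\delta$. Every closed halfspace containing $x$ contains some such $H$. ∎

*Proof of Theorem 4.* Let $m=\lceil\sqrt{d/s}\rceil$, so that $d/m\le\sqrt{ds}$ and $ms\le2\sqrt{ds}$. Let $\bar\mu$ be the law of the average of $2m$ independent samples from $\mu$.

Take a convex set $K$ with $\mu(K)\ge e^{-s}$, and let $\nu$ be $\mu$ conditioned on $K$. Halfspaces have VC dimension $d+1$. With $\delta$ as in Lemma 8, there are therefore
$$
r=O\big(d\,\delta^{-1}\log(1/\delta)\big)=e^{O(\sqrt{ds})}
$$
points of $K$ that together meet every closed halfspace of $\nu$-measure at least $\delta$. Let $P\subseteq K$ be their convex hull. By separation, $P$ contains every point of depth at least $\delta$ under $\nu$. Conditioning on all $2m$ samples lying in $K$ and applying Lemma 8,
$$
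\bar\mu(P)\ge\tfrac12\mu(K)^{2m}\ge\tfrac12e^{-4\sqrt{ds}}.
$$

The measure $\bar\mu$ and the number $r$ do not depend on $K$. Polytopes with at most $r$ vertices have VC dimension $e^{O(\sqrt{ds})}$. Hence a single set of $e^{O(\sqrt{ds})}$ points meets every such polytope of $\bar\mu$-measure at least $\frac12e^{-4\sqrt{ds}}$. This set meets every $K$ under consideration. ∎

## Appendix D. Proof of Theorem 5

We use Grünbaum's inequality for log-concave densities: each side of a hyperplane through the barycenter has measure at most $1-1/e$ (Lovász and Vempala, 2007).

**The parallel bound.** Let $C\ge1$ be the constant in Theorem 4. If $\log Q\ge C\sqrt d$, set $s=(\log Q)^2/(C^2d)\in[1,d]$. Otherwise set $s=-\log(1-1/e)$. In both cases $d/s\asymp n$.

Start with $K_0=\operatorname{int}\mathcal X$. In the first case, query the points of a weak $e^{-s}$-net for the uniform measure on $K_t$, discarding any outside $K_t$. There are at most $Q$ of them. In the second case, query the barycenter of $K_t$. Given subgradients $g_x$ at the queries, set
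$$
K_{t+1}=\{y\in K_t:\langle g_x,y-x\rangle<0\text{ for every query }x\}.
$$
This open convex set contains none of the queries, so $\operatorname{vol}K_{t+1}\le e^{-s}\operatorname{vol}K_t$ in either case. Stop early if it is empty.

Let $x^\star$ be a minimizer. After $T>d\log(1/\varepsilon)/s$ rounds, we have $\operatorname{vol}K_T<\varepsilon^d\operatorname{vol}K_0$. Hence some $y\in(1-\varepsilon)x^\star+\varepsilon K_0\subseteq K_0$ was removed by a query $x$. Then $f(x)\le f(y)\le f(x^\star)+\varepsilon$, so the best query is $\varepsilon$-optimal. For Lipschitz functions on $\mathbb B$, apply this to $f/2$ with accuracy $\varepsilon/2$.

**The sequential bound.** If $\varepsilon\sqrt d\ge1$, the subgradient method suffices. Otherwise put $F=f+\operatorname{dist}(\cdot,\mathbb B)$. This function is convex and $2$-Lipschitz, and it has a global minimizer $x^\star\in\mathbb B$. Projecting an $\varepsilon$-minimizer of $F$ onto $\mathbb B$ solves the original problem.

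Let $\pi=\mathcal N(0,I/d)$ and $K_0=\mathbb R^d$. Query the barycenter $z_t$ of $\pi$ conditioned on $K_t$, obtain $g_t\in\partial F(z_t)$, and set $K_{t+1}=\{y\in K_t:\langle g_t,y-z_t\rangle\le0\}$.

Suppose that none of the first $T$ queries is $\varepsilon$-optimal. Then $\pi(K_T)\le(1-1/e)^T$, and $K_T$ contains $x^\star+L$, where
$$
L=\{y:|\langle g_t,y\rangle|\le\varepsilon\text{ for all }t<T\}.
$$
With $\alpha=\varepsilon\sqrt d/6\le1$,
$$
\pi(x^\star+L)\ge e^{-d/2}\pi(L)\ge e^{-d/2}\alpha^d\,\pi(L/\alpha)\ge e^{-d/2}\alpha^d\,(0.99)^T.
$$
The first inequality uses the symmetry of $L$, and the second is a change of variables. The third is Šidák's inequality, since each slab defining $L/\alpha$ has half-width at least three standard deviations. Comparing the two bounds on $\pi(K_T)$ gives
$$
T\lesssim d\log(e/\alpha)\lesssim d\log\Big(1+\frac1{d\varepsilon^2}\Big).\qquad∎
$$

## References

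- N. Alon, I. Bárány, Z. Füredi, and D. Kleitman. Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.*, 1992.
- E. Balkanski and Y. Singer. Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.
- I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.
- S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory*, 2011.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
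- D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022.
- D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Parallel submodular function minimization. *NeurIPS*, 2023.
- T. Cover and Z. Zhang. On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inform. Theory*, 1994.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- H. Huang, B. Slomka, T. Tkocz, and B.-H. Vritsiou. Improved bounds for Hadwiger's covering problem via thin-shell estimates. *J. Eur. Math. Soc.*, 2022.
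- M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica*, 2020.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete Comput. Geom.*, 2002.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
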